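\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Hw}{\mathcal{H}_w}
\newcommand{\Vp}{\mathcal{V}^p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}_\mu}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{\textbf{Uniqueness and Non-Uniqueness\\ in the Variational Pricing of American Bond Options\\ in the Heath-Jarrow-Morton Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiarolla and De Angelis proved that the price of an American Put on a zero coupon bond in the Heath-Jarrow-Morton-Musiela model solves a degenerate variational inequality in a Sobolev space over a Gaussian measure. They left uniqueness open. We show that the answer depends on the measure.

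Suppose that the measure satisfies a logarithmic compatibility condition with the shift semigroup, and that volatility and drift are sufficiently regular Cameron-Martin vector fields. Then the price is the only solution in the whole Sobolev class, even among discontinuous functions. We construct such measures explicitly for polynomial weights and volatilities that are sufficiently smooth and decaying in the maturity, and for exponential weights and mixtures of exponentials with rates in a suitable compact set. In contrast, for every $C^1_b$ volatility with finite dimensional range in the domain of the shift generator, some measure allowed by the original theorem gives infinitely many continuous solutions. An example with zero volatility shows that the logarithm in our condition cannot be raised to any power greater than one.
\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91G30, 60G40, 49J40, 35R15, 35A02.

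\vspace{6pt}
\noindent\textbf{Key words:} American bond options, HJM model, variational inequalities, Gaussian measures, uniqueness, optimal stopping.

\section{Introduction}

The price of an American option is usually found by solving a variational inequality. This procedure is justified when the price solves the inequality and nothing else does. Both facts are classical for non-degenerate diffusions in $\R^n$. The second is much more delicate for interest rate options, where the state is a curve and the noise acts in a few directions only.

Consider the model of Heath, Jarrow and Morton \cite{HJM} in the parametrization of Musiela \cite{Mu}. Let $r^h_s(x)$ be the forward rate at time $s$ and time to maturity $x$, when the initial curve is $h$. An American Put with strike $K\in(0,1)$ on the zero coupon bond maturing at $T$ has price
\begin{equation}\label{price}
V(t,h)=\sup_{0\le\tau\le T-t}\E\Big\{e^{-\int_0^\tau r^h_s(0)ds}\,\Psi(t+\tau,r^h_\tau)\Big\},\qquad
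\Psi(t,h)=\Big[K-e^{-\int_0^{T-t}h(x)dx}\Big]^+ .
\end{equation}
The main theorem of Chiarolla and De Angelis (\cite{CD1}, Theorem 6.1) says that $V-\Psi$ solves a variational inequality in a Sobolev space over a Gaussian measure $\mu=N(0,Q)$. It assumes $\Tr[AQA^*]<\infty$, where $A=\partial/\partial x$, and a volatility of the form $\sigma=Q\vartheta$. Uniqueness is posed as an open problem in \cite{CD1}, Remark 6.4.

Uniqueness is available for other notions of solution of infinite dimensional obstacle problems. G\k{a}tarek and \'Swi\k{e}ch \cite{GS} use viscosity solutions. Fuhrman, Masiero and Tessitore \cite{FMT} and, recently, Bolli and Ferrari \cite{BF} use mild solutions. Zabczyk \cite{Za} and Barbu and Marinelli \cite{BM} work with the generator of the transition semigroup in $L^2$ of an excessive measure. These notions either test the solution pointwise or contain the transition semigroup in their definition. Hence they do not apply to a function that is only known to satisfy the inequality of \cite{CD1}. The closest work is \cite{CD2}, Section 5, which builds on Chow and Menaldi \cite{CM}. It proves uniqueness in Gauss-Sobolev spaces for a special class of diffusions with self-adjoint $A$, and this excludes the Musiela model.

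Here we study uniqueness in the class of \cite{CD1}. The difficulty is the transport term $\langle Ah,Du\rangle$. The noise does not control it, and it cannot in general be integrated by parts, because the field $Ah$ need not have a divergence with respect to $\mu$. We approximate $Ah$, up to an error $\delta$, by finite dimensional linear fields. Roughly speaking, we call $\mu$ \emph{compatible} with the shift when the divergences of these fields have variance $O(\log(1/\delta))$.

We first prove existence under a weaker assumption than $\sigma=Q\vartheta$ (Theorem \ref{exist}). Next we prove uniqueness when $\mu$ is compatible and the volatility and the drift are bounded regular fields in the sense of Definition \ref{regular} (Theorem \ref{unique}). No continuity, pointwise growth or Lipschitz condition is imposed on the competing solutions. Theorem \ref{main} provides explicit compatible measures in two cases. If the curve space has a polynomial weight, one Hermite series serves all $C^1_b$ volatilities with enough smoothness and decay in the maturity. If the weight is exponential, we treat mixtures of exponentials with rates in a compact set.

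Some restriction on $\mu$ is necessary. For every $C^1_b$ volatility with finite dimensional range in $D(A)$ we find a measure that meets the assumptions of \cite{CD1} and gives infinitely many continuous solutions (Theorem \ref{nonunique}). With zero volatility, uniqueness can fail even when compatibility holds with $\log^\gamma(1/\delta)$ for a given $\gamma>1$ (Theorem \ref{sharp}).

Several of our tools have known ancestors. The role of exponential integrability of Gaussian divergences goes back to Cruzeiro \cite{Cr} (see also \cite{AF}). A cancellation that removes second derivatives of the volatility was exploited by Fang, Luo and Thalmaier \cite{FLT}. The final step of the uniqueness proof follows the idea of Yudovich \cite{Yu}. The first counterexample is built by successive corrections, in the spirit of convex integration (cf.\ \cite{MS} for transport equations).

Sections 2 and 3 describe the model and collect estimates for $V$. Section 4 states the variational problem and proves existence. Uniqueness is proved in Section 5, and Section 6 contains the counterexamples. Two longer proofs are deferred to the Appendix.

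\section{The interest rate model}

Let $w:\R_+\to[1,\infty)$ be non-decreasing and $C^1$, with $w^{-1/3}\in L^1(\R_+)$. Denote by $\Hw$ the Hilbert space of locally absolutely continuous functions on $\R_+$ with
\[
\|h\|^2:=|h(0)|^2+\int_0^\infty|h'(x)|^2w(x)\,dx<\infty .
\]
We use the following facts from \cite{Fi}, Chapter 5. One has $\sup|h|\le C\|h\|$, the limit $h(\infty)$ exists, and $\Hw^0:=\{h:h(\infty)=0\}$ is closed. The shifts $S(s)h=h(s+\cdot)$ form a $C_0$-semigroup with generator $Ah=h'$ on $D(A)=\{h:h'\in\Hw\}$. The map $f\mapsto f\int_0^\cdot f$ sends $\Hw^0$ into $\Hw$ and is Lipschitz on bounded sets.

We give $D(A)$ the graph norm. The symbol $C^1_b$ denotes bounded maps with bounded continuous Fr\'echet derivative. Constants $C$ may change from line to line.

Let $W^1,\dots,W^d$ be independent Brownian motions, with their augmented filtration. The next assumption is in force throughout.

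\begin{ass}\label{ass}
The maps $\sigma^1,\dots,\sigma^d:\Hw\to\Hw^0$ are bounded and Lipschitz.
\end{ass}

The HJM drift $F(h):=\sum_j\sigma^j(h)\int_0^\cdot\sigma^j(h)(y)dy$ is then bounded and Lipschitz. Hence
\begin{equation}\label{sde}
dr_s=[Ar_s+F(r_s)]\,ds+\sum_j\sigma^j(r_s)\,dW^j_s,\qquad r_0=h,
\end{equation}
has a unique mild solution $r^h$, which is a continuous Markov process (\cite{DZ1}, Chapters 7 and 9). The discount factor is $\Theta^h_s:=\exp(-\int_0^sr^h_u(0)du)$. By the form of $F$ and boundedness of the volatility, discounted bond prices are martingales.

\begin{lemma}\label{moments}
For $q\ge1$ and $h,g\in\Hw$,
\begin{gather*}
\E\sup_{s\le T}\|r^h_s\|^q\le C(1+\|h\|)^q,\qquad \E\sup_{s\le T}\|r^h_s-r^g_s\|^q\le C\|h-g\|^q,\\
\sup_{s\le T}\E\, e^{q\|r^h_s\|}+\E\sup_{s\le T}(\Theta^h_s)^q\le Ce^{C\|h\|}.
\end{gather*}
The constants depend on $F$ and $\sigma^j$ only through their bounds and Lipschitz constants. The estimates hold uniformly if the discount rate $h(0)$ is replaced by any $1$-Lipschitz function $c(h)$ with $|c(0)|\le1$.
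\end{lemma}

\begin{proof}
For the first line see \cite{DZ1}, Chapters 7 and 9. For fixed $s$, the stochastic convolution in $r^h_s$ is the terminal value of the martingale $N_u=\sum_j\int_0^uS(s-v)\sigma^j(r^h_v)dW^j_v$, whose integrand is bounded. The second derivative of $x\mapsto\exp(q\sqrt{1+\|x\|^2})$ is bounded by $q+q^2$ times the function. It\^o's formula, localization and Gronwall's lemma therefore give $\E e^{q\|N_s\|}\le C$. The other terms of $r^h_s$ have norm at most $C(1+\|h\|)$. Finally, Jensen's inequality gives $\sup_s(\Theta^h_s)^q\le T^{-1}\int_0^Te^{qT(1+\|r^h_u\|)}du$.
\end{proof}

\section{The pricing problem and some estimates}

Let $V$ and $\Psi$ be as in \eqref{price}, where $\tau$ runs over stopping times. Set
\[
B(t,h):=e^{-\int_0^{T-t}h(x)dx},\qquad \hat u:=V-\Psi,\qquad P_sf(h):=\E\{\Theta^h_sf(r^h_s)\}.
\]
For $\kappa>0$ let $\mathcal B_\kappa$ be the set of functions $f:\Hw\to\R$ such that
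\[
|f(h)|\le\kappa e^{\kappa\|h\|},\qquad|f(h)-f(g)|\le\kappa e^{\kappa(\|h\|+\|g\|)}\|h-g\|.
\]
The second part of the next proposition is essentially \cite{CD1}, Theorem 3.3.

\begin{prop}\label{reg}
For each $\kappa$ there is $\kappa'$ such that $P_s\mathcal B_\kappa\subset\mathcal B_{\kappa'}$ for all $s\le T$. Moreover, for some $\kappa$ and all $s,t\in[0,T]$,
\[
V(t,\cdot)\in\mathcal B_\kappa,\qquad|V(t,h)-V(s,h)|\le\kappa e^{\kappa\|h\|}|t-s|,
\]
and the same holds for $\Psi$.
\end{prop}

\begin{proof}
We have $|\Theta^h_s-\Theta^g_s|\le T(\Theta^h_s+\Theta^g_s)\sup_{u\le T}\|r^h_u-r^g_u\|$. The first claim follows from Lemma \ref{moments} and H\"older's inequality.

Since $K<1$, we have $\Psi(T,\cdot)=0$. Extend $\Psi$ by zero to $t>T$. Then the supremum in \eqref{price} may be taken over $\tau\le T$, a set that does not depend on $t$. The map $x\mapsto[K-e^x]^+$ is $1$-Lipschitz, so
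\[
0\le\Psi\le K,\qquad|\Psi(t,h)-\Psi(s,g)|\le C\|h-g\|+C\|h\|\,|t-s| .
\]
Comparing the rewards of one and the same stopping time, and using Lemma \ref{moments} again, gives the bounds for $V$.
\end{proof}

\begin{lemma}\label{quot}
Fix $t<T$ and put $m_\eps:=\eps^{-1}[V(t,\cdot)-P_\eps V(t+\eps,\cdot)]$ for $0<\eps\le T-t$. Then $0\le m_\eps(h)\le Ce^{C\|h\|}$. If $\hat u(t,h)>0$, then $m_\eps(h)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Drop the index $h$. The process $Y_s=\Theta_sV(t+s,r_s)$ is the Snell envelope of $G_s=\Theta_s\Psi(t+s,r_s)$. Indeed, for exercise on a finite grid this follows from backward induction and the Markov property, and path continuity lets the mesh tend to zero. Thus $Y$ is a supermartingale, and it is a martingale up to $\tau=\inf\{s:Y_s=G_s\}$ (\cite{KS}, Appendix D). Consequently
\[
0\le\eps m_\eps(h)=\E\{Y_{\tau\wedge\eps}-Y_\eps\}\le\E\{I_{\{\tau<\eps\}}(G_\tau-G_\eps)\}.
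\]
Now $G=[K\Theta-N]^+$, where $N_s=\Theta_sB(t+s,r_s)$ is a martingale. By the conditional Jensen inequality, the last expectation is at most $K\E\{I_{\{\tau<\eps\}}|\Theta_\eps-\Theta_\tau|\}$. Since $|\Theta_\eps-\Theta_\tau|\le\eps\sup_s\Theta_s\|r_s\|$ on $\{\tau<\eps\}$, Lemma \ref{moments} yields $m_\eps(h)\le Ce^{C\|h\|}\mathbb P(\tau<\eps)^{1/2}$. If $\hat u(t,h)>0$, then $\tau>0$ a.s.
\end{proof}

\section{A variational formulation for $V$}

\subsection{Gaussian measures and Sobolev spaces}

Let $(e_k)$ be a sequence in $D(A)$ whose span is dense in $\Hw$, with
\[
\sum_k\big(\|e_k\|^2+\|Ae_k\|^2\big)<\infty .
\]
The $e_k$ need not be orthogonal. Let $\xi=(\xi_k)$ be independent standard normal variables. We call the law $\mu$ of $X:=\sum_k\xi_ke_k$ an \emph{admissible} measure. The series converges in $D(A)$, so $\mu(D(A))=1$ and $\|Ah\|$ has all moments under $\mu$.

Define $J:\ell^2\to\Hw$ by $Jy=\sum y_ke_k$. Then $\mu=N(0,Q)$, where $Q=JJ^*$ is injective and of trace class. Let $(\varphi_i)$ be an orthonormal basis with $Q\varphi_i=\lambda_i\varphi_i$. The vectors $\lambda_i^{-1/2}J^*\varphi_i$ are orthonormal, and $J$ maps them to $\lambda_i^{1/2}\varphi_i$. Hence $\varphi_i\in D(A)$ and $\Tr[AQA^*]=\sum\lambda_i\|A\varphi_i\|^2<\infty$. Conversely, such a $Q$ arises from $e_k=\lambda_k^{1/2}\varphi_k$. The admissible measures are therefore exactly those used in \cite{CD1}.

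Let $\mathcal C$ be the space of smooth bounded functions of finitely many coordinates $h_i=\langle h,\varphi_i\rangle$, with bounded derivatives. The gradient $D$ on $\mathcal C$ is closable. For $1<p<\infty$ and $p'=p/(p-1)$, the space $\Vp$ of \cite{CD1} is the completion of $\mathcal C$ for the norm
\[
\|v\|_{\Vp}:=\|v\|_{L^{2p}(\mu)}+\|Dv\|_{L^{2p'}(\mu;\Hw)} .
\]
It is a reflexive space, stable under $v\mapsto v^+$, and $Dv^+=I_{\{v>0\}}Dv$ (see \cite{Bo} for background). We write $(\cdot,\cdot)_\mu$ for the scalar product of $L^2(\mu)$.

Let $\Pi_n$ be the orthogonal projection onto $H_n:=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Take a smooth probability density $\varrho_n$ on $H_n$, supported in the ball of radius $1/n$, and mollify a map $g$ by
\begin{equation}\label{moll}
g_n(h):=\int_{H_n}g(\Pi_nh+y)\varrho_n(y)\,dy .
\end{equation}
Apply this to the truncation at levels $\pm n$ of a function $f\in\mathcal B_\kappa$. We obtain elements of $\mathcal C$ that converge pointwise to $f$ and, by Fernique's theorem, are bounded in $\Vp$ by a constant depending only on $\kappa$, $p$ and $\mu$. Reflexivity gives the following fact.

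\begin{remark}\label{weak}
The set $\mathcal B_\kappa$ is bounded in $\Vp$. Pointwise convergence within $\mathcal B_\kappa$ implies weak convergence in $\Vp$.
\end{remark}

\begin{definition}\label{regular}
A field $\beta:\Hw\to\Hw$ is \emph{regular} if $\beta=Q^{1/2}R\vartheta$, where $R$ is a Hilbert-Schmidt operator from a separable Hilbert space $\mathcal U$ to $\Hw$, and $\vartheta:\Hw\to\mathcal U$ is $C^1$ with bounded derivative. It is a \emph{bounded regular} field if $\vartheta$ is also bounded.
\end{definition}

The condition $\sigma=Q\vartheta$ of \cite{CD1} is the case $R=Q^{1/2}$. By polar decomposition of $J$, a field $JR\vartheta$ with $R:\mathcal U\to\ell^2$ Hilbert-Schmidt and $\vartheta$ as above is regular too.

Under $\mu$, the series $\hat R(h):=\sum_i\lambda_i^{-1/2}h_iR^*\varphi_i$ defines a Gaussian vector in $\mathcal U$. The operator $D\beta$ is bounded in trace norm, since $Q^{1/2}R$ is of trace class. Put
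\begin{equation}\label{div}
\dv\beta(h):=\Tr D\beta(h)-\langle\hat R(h),\vartheta(h)\rangle_{\mathcal U}.
\end{equation}
Summing the one dimensional Gaussian integration by parts formulae gives
\begin{equation}\label{ibp}
\int\langle\beta,Df\rangle\,d\mu=-\int f\,\dv\beta\,d\mu,\qquad f\in\Vp .
\end{equation}
For regular fields $\beta$ and $\tilde\beta$, the covariance formula for Skorokhod integrals (\cite{Nu}, Proposition 1.3.1) reads
\begin{equation}\label{sko}
\int\dv\beta\;\dv\tilde\beta\,d\mu=\int\Big(\langle Q^{-1/2}\beta,Q^{-1/2}\tilde\beta\rangle+\Tr[D\beta\,D\tilde\beta]\Big)d\mu .
\end{equation}

\subsection{The variational problem and existence of a solution}

Let $\mu$ be admissible and let the fields $\sigma^j$ be regular. Write $\partial_ju:=\langle\sigma^j,Du\rangle$ and define
\begin{align}
\hat C&:=\tfrac12\sum_j\big[(\dv\sigma^j)\sigma^j+D\sigma^j\cdot\sigma^j\big]-F,\nonumber\\
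a_\mu(u,v)&:=\int\Big(\tfrac12\sum_j\partial_ju\,\partial_jv+\langle\hat C(h)-Ah,Du\rangle v+h(0)uv\Big)\mu(dh).\label{form}
\end{align}
By H\"older's inequality $a_\mu$ is continuous on $\Vp\times\Vp$. For $d=1$ and $\sigma=Q\vartheta$ we have $\hat R(h)=h$, and \eqref{form} is the bilinear form of \cite{CD1}. For $g\in C^2_b(\Hw)$ and $h\in D(A)$ set
\[
\mathcal Lg:=\tfrac12\sum_j\langle D^2g\,\sigma^j,\sigma^j\rangle+\langle Ah+F,Dg\rangle-h(0)g .
\]
Applying \eqref{ibp} to $f=v\,\partial_jg$, first with $v\in\mathcal C$, we find
\begin{equation}\label{green}
a_\mu(g,v)=-(\mathcal Lg,v)_\mu,\qquad v\in\Vp .
\end{equation}

Let $\mathcal W^p$ be the space of $u\in L^2(0,T;\Vp)$ with $\partial_tu\in L^2(0,T;L^2(\mu))$. For $u\in\mathcal W^p$ put
\[
\ell^u_t(v):=-\big(\partial_t(u+\Psi)(t),v\big)_\mu+a_\mu\big((u+\Psi)(t),v\big).
\]
The variational problem is
\begin{equation}\label{VI}
\left\{\begin{array}{l}
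u\in\mathcal W^p,\qquad u\ge0,\qquad u(T)=0,\\[4pt]
\ell^u_t\big(v-u(t)\big)\ge0\quad\text{for a.e.\ $t$ and all $v\in\Vp$ with $v\ge0$.}
\end{array}\right.
\end{equation}
The solutions in the sense of \cite{CD1}, Theorem 6.1, are the continuous solutions of \eqref{VI}. Since $\mu$ has full support, two of them that agree a.e.\ agree everywhere.

Call $u\in\mathcal W^p$ a \emph{supersolution} if $u\ge0$ and $\ell^u_t(v)\ge0$ for a.e.\ $t$ and all $v\ge0$. Testing \eqref{VI} with $u+v$, $0$ and $2u$ shows that the solutions are exactly the supersolutions with $u(T)=0$ and $\ell^u_t(u(t))=0$ for a.e.\ $t$.

Existence rests on the next identity, which is proved in Appendix \ref{appA}.

\begin{lemma}\label{duhamel}
For $f\in\mathcal B_\kappa$, $v\in\Vp$ and $0<\eps\le T$,
\[
(f-P_\eps f,v)_\mu=\int_0^\eps a_\mu(P_sf,v)\,ds .
\]
\end{lemma}

\begin{theorem}\label{exist}
If $\mu$ is admissible and the $\sigma^j$ are regular, then $\hat u$ is a continuous solution of \eqref{VI} for every $1<p<\infty$.
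\end{theorem}

\begin{proof}
By Proposition \ref{reg} and Remark \ref{weak}, $\hat u$ is continuous and belongs to $\mathcal W^p$. Clearly $\hat u\ge0$ and $\hat u(T)=0$. The map $t\mapsto V(t)\in L^2(\mu)$ is Lipschitz, hence differentiable at a.e.\ $t<T$. Fix such a $t$. Lemma \ref{duhamel} gives
\[
(m_\eps,v)_\mu=\Big(\frac{V(t)-V(t+\eps)}{\eps},v\Big)_\mu+\frac1\eps\int_0^\eps a_\mu\big(P_sV(t+\eps),v\big)\,ds .
\]
As $s,\eps\to0$, the functions $P_sV(t+\eps)$ tend to $V(t)$ pointwise within one set $\mathcal B_{\kappa'}$. By Remark \ref{weak}, $(m_\eps,v)_\mu\to\ell^{\hat u}_t(v)$. Lemma \ref{quot} now shows that $\ell^{\hat u}_t(v)\ge0$ for $v\ge0$ and, by dominated convergence, that $\ell^{\hat u}_t(\hat u(t))=0$.
\end{proof}

\section{Uniqueness of the solution}

\subsection{Measures compatible with the shift}

\begin{definition}\label{compat}
An admissible measure is \emph{compatible} if it can be generated by a sequence $(e_k)$ with the following property. There are a constant $c>0$, numbers $\delta_n\in(0,1)$ tending to zero, and operators $M_n$ on $\ell^2$ with finitely many non-zero entries, such that
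\begin{equation}\label{comp}
\|AJ-JM_n\|_{HS}\le\delta_n,\qquad M_n+M_n^*\le cI,\qquad\|M_n+M_n^*\|^2_{HS}\le c\log\frac1{\delta_n}.
\end{equation}
\end{definition}

The skew-symmetric part of $M_n$ is not restricted. Condition \eqref{comp} gives the following substitute for coercivity.

\begin{prop}\label{garding}
Let $\mu$ be compatible, and let $\sigma^1,\dots,\sigma^d$ and $F$ be bounded regular fields. For each $1<p<\infty$ there is $L>0$ such that
\begin{equation}\label{gard}
2a_\mu(z,z)\ge-L\log\frac1{\delta_n}\;\|z\|^2_{L^2(\mu)}-L\delta_n\|z\|^2_{\Vp}\qquad\text{for all $n$ and all $z\in\Vp$.}
\end{equation}
\end{prop}

\begin{proof}
By density we may take $z\in\mathcal C$.

\vspace{4pt}\noindent\emph{Step 1: Volatility and drift.} Put $\Delta_j=\dv\sigma^j$. Use \eqref{sko} with $\beta=\sigma^j$ and $\tilde\beta=z^2\sigma^j$, noting that $\dv\tilde\beta=z^2\Delta_j+2z\partial_jz$. This gives
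\[
\int\langle D\sigma^j\cdot\sigma^j,D(z^2)\rangle\,d\mu=\int\big(2\Delta_jz\,\partial_jz+(\Delta_j^2-k_j)z^2\big)d\mu ,
\]
where $k_j:=\|Q^{-1/2}\sigma^j\|^2+\Tr[(D\sigma^j)^2]$ is bounded. Insert this in \eqref{form} and apply \eqref{ibp} to $F$. We obtain
\begin{equation}\label{sq}
2a_\mu(z,z)=\int\Big(\sum_j(\partial_jz+\Delta_jz)^2-\Gamma z^2-\langle Ah,D(z^2)\rangle\Big)d\mu,
\end{equation}
with $\Gamma:=\frac12\sum_j(\Delta_j^2+k_j)-\dv F-2h(0)$. By \eqref{div}, each of $|\Delta_j|$ and $|\dv F|$ is at most a constant times one plus the norm of a Gaussian vector. By Fernique's theorem we can fix $\eta\in(0,1]$ with $c\eta\le1/4$ and $\int e^{2\eta\Gamma}d\mu<\infty$.

\vspace{4pt}\noindent\emph{Step 2: The transport term.} Put $q_n:=\langle M_n\xi,\xi\rangle-\Tr M_n$. Integration by parts in finitely many of the variables $\xi_k$ gives
\[
\E\langle JM_n\xi,D(z^2)(X)\rangle=\E\{q_nz^2(X)\}.
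\]
Moreover $\E\|AX-JM_n\xi\|^2=\|AJ-JM_n\|_{HS}^2\le\delta_n^2$. H\"older's inequality with exponents $2$, $2p$ and $2p'$, together with \eqref{sq}, yields
\begin{equation}\label{step2}
-2a_\mu(z,z)\le\E\{G_nz^2(X)\}+\delta_n\|z\|^2_{\Vp},\qquad G_n:=q_n+\Gamma(X).
\end{equation}

\noindent\emph{Step 3: The tail of $G_n$.} Let $s_i$ be the eigenvalues of $\frac12(M_n+M_n^*)$, so that $2\eta s_i\le1/4$. For $x\le1/4$ one has $-\frac12\log(1-2x)-x\le2x^2$. Therefore
\[
\E e^{2\eta q_n}=\prod_i\frac{e^{-2\eta s_i}}{\sqrt{1-4\eta s_i}}\le\exp\big(2\eta^2\|M_n+M_n^*\|_{HS}^2\big)\le\delta_n^{-2}.
\]
By the Cauchy-Schwarz inequality, $\E e^{\eta G_n}\le C/\delta_n$. Set $\Lambda_n=\eta^{-1}(p'+1)\log(1/\delta_n)$. Since $(x^+)^{p'}\le Ce^{\eta x}$,
\[
\E\big([G_n-\Lambda_n]^+\big)^{p'}\le Ce^{-\eta\Lambda_n}\delta_n^{-1}=C\delta_n^{p'} .
\]
H\"older's inequality now gives $\E\{G_nz^2(X)\}\le\Lambda_n\|z\|^2_{L^2(\mu)}+C\delta_n\|z\|^2_{L^{2p}(\mu)}$. With \eqref{step2} this proves \eqref{gard}.
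\end{proof}

\begin{theorem}\label{unique}
Let $\mu$ be compatible, and let $\sigma^1,\dots,\sigma^d$ and $F$ be bounded regular fields. Then, for every $1<p<\infty$, the function $\hat u=V-\Psi$ is the only solution of \eqref{VI} and the smallest supersolution, up to $dt\otimes\mu$-null sets.
\end{theorem}

\begin{proof}
In view of Theorem \ref{exist}, it suffices to show that a solution $u_1$ lies below any supersolution $u_2$. Let $z=[u_1-u_2]^+$ and $y(t)=\|z(t)\|^2_{L^2(\mu)}$. Then $y$ is absolutely continuous, $y(T)=0$, and $y'=2(\partial_t(u_1-u_2),z)_\mu$.

Testing \eqref{VI} with $v=u_1\wedge u_2$ gives $\ell^{u_1}_t(z)\le0$, while $\ell^{u_2}_t(z)\ge0$. Subtract, and use $a_\mu(u_1-u_2,z)=a_\mu(z,z)$ and \eqref{gard}. For a.e.\ $t$ we get
\[
-y'(t)\le-2a_\mu(z(t),z(t))\le L\log\frac1{\delta_n}\;y(t)+L\delta_n\|z(t)\|^2_{\Vp}.
\]
If $y(t_0)=0$, Gronwall's lemma gives, for $t\le t_0$,
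\[
y(t)\le L\,\delta_n^{\,1-L(t_0-t)}\int_0^T\|z(s)\|^2_{\Vp}\,ds .
\]
Letting $n\to\infty$ shows that $y(t)=0$ whenever $t_0-t\le1/(2L)$. Starting from $t_0=T$, finitely many steps give $y\equiv0$.
\end{proof}

\subsection{Explicit compatible measures}

For $N\in\mathbb N$ let $\mathcal U_N$ be the Hilbert space of functions on $\R_+$ with
\[
\sum_{i=0}^N\int_0^\infty(1+x)^{2N}|g^{(i)}(x)|^2dx<\infty .
\]

\begin{theorem}\label{main}
Assume one of the following.
\begin{itemize}
\item[(i)] $w(x)\le C(1+x)^{2\nu}$ for some $\nu\in\mathbb N$, and $\sigma^j\in C^1_b(\Hw;\mathcal U_{\nu+6})$ for all $j$.
\item[(ii)] $w(x)\le Ce^{2\alpha x}$ for some $\alpha>0$, and
\[
\sigma^j(h)(x)=\operatorname{Re}\int_Ze^{\zeta x}\vartheta^j(h)(\zeta)\,\pi(d\zeta),
\]
where $\pi$ is a finite measure on a compact set $Z\subset\{\operatorname{Re}\zeta<-\alpha\}$ and $\vartheta^j\in C^1_b(\Hw;L^2(\pi;\mathbb C))$.
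\end{itemize}
Let $\mu$ be generated by the constant function $1$ together with the functions \eqref{herm} in case (i), or \eqref{lag} in case (ii). Then the hypotheses of Theorem \ref{unique} hold. In particular, $V-\Psi$ is the only solution of \eqref{VI} for every $1<p<\infty$.
\end{theorem}

\begin{proof}
Since $A1=0$, the constant function contributes a zero row and column to the matrices below.

\vspace{4pt}\noindent\emph{Case (i).} Let $(\psi_k)_{k\ge0}$ be the Hermite functions, orthonormal in $L^2(\R)$. They satisfy
\begin{equation}\label{ladder}
\psi_k'=\sqrt{\tfrac k2}\,\psi_{k-1}-\sqrt{\tfrac{k+1}2}\,\psi_{k+1},\qquad x\psi_k=\sqrt{\tfrac k2}\,\psi_{k-1}+\sqrt{\tfrac{k+1}2}\,\psi_{k+1}.
\end{equation}
Put $m=(\nu+4)/2$ and
\begin{equation}\label{herm}
e_k:=(k+1)^{-m}\,\psi_k|_{\R_+},\qquad k\ge0 .
\end{equation}
By \eqref{ladder}, $\|x^l\psi_k^{(i)}\|^2_{L^2(\R)}\le C_{l,i}(k+1)^{l+i}$. Hence $\|e_k\|^2\le C(k+1)^{-3}$ and $\|Ae_k\|^2\le C(k+1)^{-2}$. Also $Ae_k=\sum_im_{ik}e_i$, where the only non-zero entries are
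\[
m_{k-1,k}=\sqrt{\tfrac k2}\Big(\frac k{k+1}\Big)^m,\qquad m_{k,k-1}=-\sqrt{\tfrac k2}\Big(\frac{k+1}k\Big)^m,\qquad k\ge1 .
\]
These nearly cancel: $|m_{k-1,k}+m_{k,k-1}|\le Ck^{-1/2}$. Let $M_n=(m_{ik})_{i,k\le n}$, $n\ge2$. Then $M_n+M_n^*$ is bounded in operator norm uniformly in $n$, and
\[
\|M_n+M_n^*\|_{HS}^2\le C\log n,\qquad
\|AJ-JM_n\|_{HS}^2=m_{n+1,n}^2\|e_{n+1}\|^2+\sum_{k>n}\|Ae_k\|^2\le\frac Cn .
\]
So \eqref{comp} holds for large $n$ with $\delta_n=Cn^{-1/2}$.

Let $N=\nu+6=2m+2$. Extend $g\in\mathcal U_N$ to $\R$ by a fixed Sobolev extension operator, with support in $[-1,\infty)$, and let $\hat g_k$ be the Hermite coefficients of the extension. By \eqref{ladder},
\[
\sum_k(k+1)^N\hat g_k^2\le2^{-N}\big\|(x-\tfrac d{dx})^Ng\big\|^2_{L^2(\R)}\le C\|g\|^2_{\mathcal U_N}.
\]
Thus $Rg:=((k+1)^m\hat g_k)_k$ is a bounded map into $\ell^2$ followed by multiplication by $(k+1)^{-1}$. So $R$ is Hilbert-Schmidt, and $JRg=g$. It follows that every map in $C^1_b(\Hw;\mathcal U_N)$ is a bounded regular field. It also follows that the range of $J$ contains every $h$ with $h'\in C_c^\infty(0,\infty)$. These functions are dense in $\Hw$, so $\mu$ is admissible.

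Finally, $\int_0^\cdot g$ and its first $N$ derivatives are bounded by $C\|g\|_{\mathcal U_N}$. By Leibniz's rule, $(f,g)\mapsto f\int_0^\cdot g$ is a bounded bilinear map from $\mathcal U_N\times\mathcal U_N$ to $\mathcal U_N$. Hence $F\in C^1_b(\Hw;\mathcal U_N)$.

\vspace{4pt}\noindent\emph{Case (ii).} Let $Z_1$ be the union of $Z$ and its complex conjugate, and let $Z_2=Z_1\cup(Z_1+Z_1)$. This is a compact subset of $\{\operatorname{Re}\zeta<-\alpha\}$, and on it $|\zeta+a|=a+\operatorname{Re}\zeta+O(1/a)$ as $a\to\infty$. We can therefore choose $a>\alpha$, $0<\theta<a-\alpha$ and $0<\rho<1$ with $|\zeta+a|\le\rho\theta$ on $Z_2$. Put
\begin{equation}\label{lag}
e_k(x):=\frac{(\theta x)^k}{k!}\,e^{-ax},\qquad k\ge0 .
\end{equation}
Then $Ae_0=-ae_0$ and $Ae_k=-ae_k+\theta e_{k-1}$ for $k\ge1$. With $b=\theta/(a-\alpha)<1$,
\[
\int_0^\infty e_k^2\,e^{2\alpha x}dx=\binom{2k}{k}\frac{\theta^{2k}}{(2a-2\alpha)^{2k+1}}\le Cb^{2k},
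\]
so $\|e_k\|+\|Ae_k\|\le Cb^k$. Let $M_n$ be the matrix of $A$ on the span of $e_0,\dots,e_n$. It is bounded in operator norm, $\|M_n+M_n^*\|^2_{HS}\le Cn$, and $\|AJ-JM_n\|_{HS}\le Cb^n$. So \eqref{comp} holds for large $n$ with $\delta_n=Cb^n$.

Suppose that $g$ is orthogonal to $1$ and to all $e_k$. Then $g(0)=0$ and $\int_0^\infty g'(x)w(x)x^ke^{-ax}dx=0$ for all $k$. The Laplace transform of $g'w$ is analytic on $\{\operatorname{Re}\zeta>\alpha\}$ and vanishes to infinite order at $a$. Hence $g=0$, and $\mu$ is admissible.

Let $\mathcal U$ be the space of sequences with $\sum\rho^{-k}y_k^2<\infty$. Its inclusion $R$ into $\ell^2$ is Hilbert-Schmidt. We have
\[
e^{\zeta x}=\sum_k\Big(\frac{\zeta+a}\theta\Big)^ke_k(x),\qquad
e^{\zeta x}\int_0^xe^{\zeta'y}dy=\frac{e^{(\zeta+\zeta')x}-e^{\zeta x}}{\zeta'} .
\]
For $\zeta\in Z_2$, the real and imaginary parts of the coefficient sequence in the first formula are bounded in $\mathcal U$. Hence $\sigma^j$ is $JR$ applied to a bounded linear function of $\vartheta^j$. By the second formula, $F$ is $JR$ applied to a sum of continuous quadratic functions of the $\vartheta^j$. All these fields are bounded regular.
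\end{proof}

\begin{remark}
Case (i) covers, for example, $\sigma(h)(x)=\phi(h(x_1),\dots,h(x_k))\,e^{-x^2}$ with $\phi\in C^1_b(\R^k)$. Even for constant $\phi\ne0$ this volatility is not quasi-exponential, so the model has no finite dimensional realization (cf.\ \cite{BS}). The measure in case (i) depends on $\nu$ only.
\end{remark}

\section{Failure of uniqueness}

The next theorem shows that the assumptions of \cite{CD1} do not imply uniqueness. It applies, for instance, to $\sigma(h)(x)=e^{-x}$ with $w(x)=(1+x)^4$, which is also covered by Theorem \ref{main}. Thus the same model may be well posed for one Gaussian measure and ill posed for another.

\begin{theorem}\label{nonunique}
Let $w$ be any weight as in Section 2. Suppose that $\sigma^j\in C^1_b(\Hw;E)$ for all $j$, where $E$ is a finite dimensional subspace of $D(A)\cap\Hw^0$. Then there is an admissible measure $N(0,Q)$ with the following properties.
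\begin{itemize}
\item[(a)] $\sigma^j=Q\vartheta^j$ with $\vartheta^j\in C^1_b(\Hw;E)$, and the eigenvectors of $Q$ span a dense subspace of $D(A)$.
\item[(b)] There is a function $z\not\equiv0$ on $[0,T]\times\Hw$, with bounded support and H\"older continuous of every order less than one, such that $\hat u+\theta z$ solves \eqref{VI} for all $\theta\in[-1,1]$ and all $1<p<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We first choose the eigenvectors so that the drift is transversal to each $H_n$ away from $E$. An error on $H_n$ can then be removed by prescribing a normal derivative. The eigenvalues are chosen last.

\vspace{4pt}\noindent\emph{Step 1: The eigenvectors.} Let $G$ be a finite dimensional subspace of $\Hw$. We claim that those $\psi\in D(A)$ for which $\psi$ and $A\psi$ are linearly independent modulo $G$ are dense in $D(A)$.

Take more than $\dim G$ non-zero functions in $C_c^\infty(0,\infty)$ with disjoint supports. One of them, say $\psi_*$, has the stated property. Otherwise $G$ would contain a non-trivial combination of each function and its derivative, and these combinations are non-zero and have disjoint supports. For any $\psi\in D(A)$, the Gram determinant of $\psi+s\psi_*$ and $A(\psi+s\psi_*)$ in $\Hw/G$ is then a polynomial in $s$ of degree four. It is non-zero for small $s\neq0$, which proves the claim.

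Let $m=\dim E$. The space $G_0$ spanned by $E$, $AE$ and the range of $F$ is finite dimensional. Using the claim repeatedly, choose a sequence $(\psi_k)_{k>m}$, dense in $D(A)$, such that the whole family $\{\psi_k,A\psi_k:k>m\}$ is linearly independent modulo $G_0$. Orthonormalize a basis of $E$ followed by the $\psi_k$, and call the result $(\varphi_i)$. Define $H_n$ and $\Pi_n$ from this basis as in Section 4. The independence gives
\begin{equation}\label{transv}
b_n(y):=(I-\Pi_n)\big(Ay+F(y)\big)\ne0\qquad\text{for }y\in H_n\setminus E .
\end{equation}
Put $\bar\lambda_i=2^{-i}(1+\|A\varphi_i\|^2)^{-1}$. Any choice of eigenvalues $0<\lambda_i\le\bar\lambda_i$ gives an admissible measure satisfying (a).

\vspace{4pt}\noindent\emph{Step 2: A ball in the continuation region.} Let $t_0=T/2$. If $h(0)<0$ and $B(t_0,h)<K$, then stopping at a small deterministic time $\eps$ gives
\[
V(t_0,h)\ge Ke^{-\int_0^\eps h(x)dx}-B(t_0,h)>\Psi(t_0,h).
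\]
Such curves form a non-empty open set. So one of them, $h_0$, lies in $H_{n_0}\setminus E$ for some $n_0\ge m+2$. Choose $c_0>0$ and an open ball $O\subset\R\times\Hw$ centred at $(t_0,h_0)$ such that $\overline O\subset(0,T)\times(\Hw\setminus E)$ and $\hat u\ge2c_0$ on $O$. By \eqref{transv} and compactness, for each $n\ge n_0$ there is $\beta_n\in(0,1]$ with $\|b_n\|\ge\beta_n$ on $\overline O\cap(\R\times H_n)$. The numbers $\beta_n$ do not depend on the eigenvalues.

Let $\mathcal D$ be the space of smooth functions on $\R\times\Hw$, with bounded derivatives, that vanish outside some smaller ball concentric with $O$. Write $\mathcal P=\partial_t+\mathcal L$ and $|\nabla\phi|=|\partial_t\phi|+\|D\phi\|$. For $\phi\in\mathcal D$, the function $\mathcal P\phi$ is continuous on $[0,T]\times D(A)$ and bounded by $C(1+\|Ah\|)$.

\vspace{4pt}\noindent\emph{Step 3: One correction.} Let $n\ge n_0$, $f\in\mathcal D$ and $\eta>0$. We construct $\phi\in\mathcal D$ with $\|\phi\|_{C^{1-1/n}}\le\eta$ (the norm includes the supremum) and
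\begin{equation}\label{corr}
\phi=0,\qquad|\mathcal P(f+\phi)|\le\eta,\qquad|\nabla\phi|\le\beta_n^{-1}|\mathcal Pf|+\eta\qquad\text{on }[0,T]\times H_n .
\end{equation}
The map $k=-(\mathcal Pf)\,b_n/\|b_n\|^2$ is continuous and compactly supported in $O\cap(\R\times H_n)$, with values in $H_n^\perp$. Let $\tilde k$ be a smooth uniform approximation of $k$ with the same properties. Take $\chi\in\mathcal D$ equal to one on the support of $\tilde k$, and set
\[
\phi(t,h)=\eps\,\chi(t,h)\sin\big(\eps^{-1}\langle\tilde k(t,\Pi_nh),h\rangle\big),\qquad0<\eps\le1 .
\]
This function vanishes on $\R\times H_n$, and so do all its derivatives along that subspace. These include $\partial_t\phi$ and $\langle D^2\phi\,\sigma^j,\sigma^j\rangle$, because $E\subset H_n$. On $\R\times H_n$ we also have $D\phi=\tilde k$, and therefore
\[
\mathcal P(f+\phi)=\mathcal Pf+\langle b_n,\tilde k\rangle=\langle b_n,\tilde k-k\rangle .
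\]
Thus \eqref{corr} holds, for every $\eps$, once $\tilde k$ is close enough to $k$. On the whole space $|\phi|\le C\eps$, and the Lipschitz constant of $\phi$ is bounded uniformly in $\eps$. Hence $\|\phi\|_{C^{1-1/n}}\le C\eps^{1/n}\le\eta$ for small $\eps$.

\vspace{4pt}\noindent\emph{Step 4: The eigenvalues.} For $\lambda\in\prod_i[0,\bar\lambda_i]$ let $\mu_\lambda$ be the law of $\sum_i\lambda_i^{1/2}\xi_i\varphi_i$, and let $\|\cdot\|_{q,\lambda}$ be the norm of $L^q(dt\otimes\mu_\lambda)$. For the product topology, this random vector depends continuously on $\lambda$ in $L^2(\Omega;D(A))$, and all its moments are bounded uniformly in $\lambda$. Hence $\lambda\mapsto\|g\|_{q,\lambda}$ is continuous whenever $g$ is continuous on $[0,T]\times D(A)$ with linear growth. Write $\lambda^{(n)}=(\lambda_1,\dots,\lambda_n,0,0,\dots)$. The measure $\mu_{\lambda^{(n)}}$ is carried by $H_n$.

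Start with $\lambda_i=\bar\lambda_i$ for $i\le n_0$, and with $z_{n_0}\in\mathcal D$ such that $|z_{n_0}|\le c_0=z_{n_0}(t_0,h_0)$. Suppose that $z_n$ and $\lambda_1,\dots,\lambda_n$ have been chosen and, if $n>n_0$, that
\begin{equation}\label{ind}
\|\mathcal Pz_n\|_{n,\lambda^{(n)}}<2^{-n}\beta_n .
\end{equation}
Apply Step 3 to $f=z_n$ with a small $\eta\le2^{-n}c_0$. Call the correction $\phi_n$ and put $z_{n+1}=z_n+\phi_n$. By \eqref{corr} and \eqref{ind}, for $\eta$ small enough the inequalities
\begin{equation}\label{ind2}
\|\mathcal Pz_{n+1}\|_{n+1,\lambda}<2^{-n-1}\beta_{n+1}\qquad\text{and, if $n>n_0$,}\qquad\big\||\nabla\phi_n|\big\|_{n,\lambda}<2^{-n}
\end{equation}
hold for $\lambda=\lambda^{(n)}$. By continuity there is $\eps_n>0$ such that they hold for every $\lambda$ that begins with $\lambda_1,\dots,\lambda_n$ and has all later entries at most $\eps_n$. Set $\lambda_{n+1}=\min\{\bar\lambda_{n+1},\eps_{n_0},\dots,\eps_n\}$. Then \eqref{ind} holds for $n+1$, and the induction continues. The resulting infinite sequence $\lambda$ satisfies \eqref{ind2} for every $n\ge n_0$. Let $\mu=\mu_\lambda$.

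\vspace{4pt}\noindent\emph{Step 5: The limit.} The sequence $z_n$ converges in every H\"older norm of order less than one. Its limit $z$ satisfies $|z|\le2c_0I_O\le\hat u$. Also $z(t_0,h_0)=c_0$, because every $\phi_n$ vanishes at $(t_0,h_0)$.

By \eqref{ind2}, $\partial_tz_n$ and $Dz_n$ converge in every $L^q(dt\otimes\mu)$, $q<\infty$, and $\mathcal Pz_n\to0$ in $L^2(dt\otimes\mu)$. So $z\in\mathcal W^p$. Passing to the limit in \eqref{green} along a subsequence gives
\[
-(\partial_tz(t),v)_\mu+a_\mu(z(t),v)=0\qquad\text{for a.e.\ $t$ and all $v\in\Vp$.}
\]
For $u=\hat u+\theta z$ we thus have $\ell^u_t=\ell^{\hat u}_t$ and $0\le u\le2\hat u$. By Theorem \ref{exist}, $u$ is a supersolution with $u(T)=0$ and $0\le\ell^u_t(u(t))\le2\ell^{\hat u}_t(\hat u(t))=0$. Hence $u$ solves \eqref{VI}.
\end{proof}

The last result, proved in Appendix \ref{appB}, shows that the power of the logarithm in \eqref{comp} is optimal for Theorem \ref{unique}.

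\begin{theorem}\label{sharp}
Let $w(x)\le Ce^{2\alpha x}$ for some $\alpha>0$, let all $\sigma^j$ be zero, and let $\gamma>1$. There is an admissible measure that satisfies \eqref{comp} with $\log^\gamma(1/\delta_n)$ in place of $\log(1/\delta_n)$, and for which \eqref{VI} has infinitely many continuous solutions for every $1<p<\infty$.
\end{theorem}

\begin{remark}
We do not claim that compatibility is necessary for uniqueness. Nor do we know whether every model allowed in \cite{CD1} has a Gaussian measure for which \eqref{VI} is uniquely solvable. In particular, Theorem \ref{main} does not cover an exponential weight combined with a volatility that is not analytic in the maturity.
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{duhamel}}\label{appA}

By Proposition \ref{reg} and density we may take $v\in\mathcal C$. Write $\sigma^j=Q^{1/2}R_j\vartheta^j$. Apply \eqref{moll} to $\vartheta^j$, to $F$, and to the truncations at levels $\pm n$ of $f$ and of $c(h):=h(0)$. The resulting maps $\sigma^j_n=Q^{1/2}R_j\vartheta^j_n$, $F_n$, $f_n$ and $c_n$ are smooth and bounded, with bounded derivatives of all orders. They converge pointwise to the original maps. Lemma \ref{moments} holds for them uniformly in $n$, and the $f_n$ lie in one set $\mathcal B_{\kappa_1}$. Denote by $r^{n,h}$, $P^n_s$, $\mathcal L_n$, $\hat C_n$ and $a^n_\mu$ the objects built from these coefficients.

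For such smooth data, $P^n_sf_n$ is bounded in $C^2_b(\Hw)$ uniformly in $s\le T$, and it solves the backward Kolmogorov equation $\partial_sP^n_sf_n=\mathcal L_nP^n_sf_n$ at every point of $D(A)$. This is proved in \cite{DZ1}, Chapter 9, and \cite{DZ2}, Chapter 7. The bounded discount rate is handled by adjoining $\int_0^sc_n(r^{n,h}_u)du$ to the state. Multiplying by $v$, integrating, and using \eqref{green} for $\mathcal L_n$, we get
\begin{equation}\label{dn}
(f_n-P^n_\eps f_n,v)_\mu=\int_0^\eps a^n_\mu(P^n_sf_n,v)\,ds .
\end{equation}

Gronwall's lemma and dominated convergence give
\[
\sup_{s\le T}\E\|r^{n,h}_s-r^h_s\|^2\le C\,\E\int_0^T\Big(\|(F_n-F)(r^h_u)\|^2+\sum_j\|(\sigma^j_n-\sigma^j)(r^h_u)\|^2\Big)du\to0 .
\]
Together with Lemma \ref{moments} and the proof of Proposition \ref{reg}, this shows that $P^n_sf_n\to P_sf$ pointwise within one set $\mathcal B_{\kappa'}$. By Remark \ref{weak}, the convergence is also weak in $\Vp$.

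Since $D\vartheta^j$ is bounded and continuous, $D\vartheta^j_n(h)\to D\vartheta^j(h)$ strongly and boundedly for each $h$. As $Q^{1/2}R_j$ is of trace class, $\Tr D\sigma^j_n\to\Tr D\sigma^j$ pointwise and boundedly. By \eqref{div} and dominated convergence, $\sigma^j_n\to\sigma^j$, $\hat C_n\to\hat C$ and $c_n\to c$ in every $L^q(\mu)$, $q<\infty$. Hence $a^n_\mu(P^n_sf_n,v)\to a_\mu(P_sf,v)$, boundedly in $s$. Letting $n\to\infty$ in \eqref{dn} completes the proof.\qed

\section{Proof of Theorem \ref{sharp}}\label{appB}

Let $\mathcal T:=\partial_t+\langle Ah,D\,\cdot\,\rangle$ and $|\nabla f|=|\partial_tf|+\|Df\|$. Fix $a>\alpha$ and put $\rho(t)=e^{-a(T-t)}$. We shall construct a continuous Sobolev function $\Xi$ that is uniformly close to $\rho$ and yet satisfies $\mathcal T\Xi=0$ a.e. Below, $C^j$ is the $j$-th power of a constant independent of $j$.

\vspace{4pt}\noindent\emph{Step 1: The measure.} Take an integer $L\ge40$ with $(L/20)^\gamma\ge L$. Set $N_j=L^j$ and $c_j=\exp(-(L/20)^j)$, so that $c_{j+1}\le c_j^2$. For $j\ge1$, let block $j$ consist of the functions
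\[
c_je^{-ax}\cos kx,\quad c_je^{-ax}\sin kx\quad(N_j\le k<2N_j),\qquad p_j(x)=c_j\frac{x^{j-1}}{(j-1)!}e^{-ax}.
\]
Their graph norms add up to at most $C^jc_j$. Let $\mu$ be generated by all the blocks and the constant $1$. As in the proof of Theorem \ref{main}(ii), the functions $1,p_1,p_2,\dots$ have dense span, so $\mu$ is admissible.

The span of the first $n$ blocks is invariant under $A$. Let $M_n$ be the corresponding matrix. On the trigonometric functions $M_n+M_n^*=-2aI$. Also $Ap_1=-ap_1$, and $Ap_j=-ap_j+(c_j/c_{j-1})p_{j-1}$ for $j\ge2$. So $M_n+M_n^*$ is uniformly bounded, and for large $n$
\[
\|AJ-JM_n\|_{HS}\le\sum_{j>n}C^jc_j\le c_n=:\delta_n,\qquad\|M_n+M_n^*\|^2_{HS}\le CN_n\le C\log^\gamma\frac1{\delta_n}.
\]

\noindent\emph{Step 2: Conserved quantities that estimate the time.} Let $\chi_j$ be the density of the sum of $j$ independent uniform variables on $[0,2\pi]$. For $N_j\le k<2N_j$ define
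\begin{gather*}
\Lambda_k(g)=\int\chi_j(x)e^{(a-ik)x}\big(g(x)-g(\infty)\big)dx,\\
\rho_j(t,h)=\frac1{c_j}\Big(\frac2{N_j}\sum_{k=N_j}^{2N_j-1}\big|\Lambda_k(S(T-t)h)\big|^2\Big)^{1/2}.
\end{gather*}
Each function $\Lambda_k(S(T-t)h)$ is annihilated by $\mathcal T$, and its derivatives in $t$ and $h$ are bounded by $C^j(1+\|h\|)$. Thus $\rho_j$ is locally Lipschitz and, a.e.,
\begin{equation}\label{rhoj}
\mathcal T\rho_j=0,\qquad|\nabla\rho_j|\le C^jc_j^{-1}(1+\|h\|).
\end{equation}

The Fourier transform of $\chi_j$ vanishes to order $j$ at the non-zero integers. Hence $\Lambda_kS(s)$ annihilates $1$, the functions $p_1,\dots,p_j$, and all the trigonometric generators with frequency other than $k$. It maps $e^{-ax}(\xi\cos kx+\xi'\sin kx)$ to $\frac12e^{(ik-a)s}(\xi-i\xi')$. It follows that
\[
\big|\rho_j(t,X)-\rho(t)\sqrt{U_j}\big|\le C^jc_j^{-1}\|Y_j\| .
\]
Here $U_j$ is the average of $2N_j$ squares of independent standard normal variables, and $Y_j$ is the part of $X$ that comes from the $p_i$ with $i>j$. The Gaussian vector $Y_j$ has $L^2$-norm at most $C^jc_j^2$.

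Fix $0<\eps<(1-e^{-aT})/2$. Put $\eps_j=4^{-j}\eps$ and $\Omega_j=\{|\rho_j-\rho|>\eps_j/2\}\subset[0,T]\times\Hw$. Gaussian concentration for $\sqrt{U_j}$ and for $\|Y_j\|$ gives, for some $c>0$,
\begin{equation}\label{Om}
(dt\otimes\mu)(\Omega_j)\le C\exp(-c\,\eps_j^2N_j)=C\exp\big(-c\,\eps^2(L/16)^j\big).
\end{equation}

\noindent\emph{Step 3: The function $\Xi$.} For each $n$ set $\Xi_{n+1,n}=\rho$. For $j=n,\dots,1$, let $\Xi_{j,n}$ be the point of the interval $[\Xi_{j+1,n}-\eps_j,\,\Xi_{j+1,n}+\eps_j]$ nearest to $\rho_j$. This operation is $1$-Lipschitz in $\Xi_{j+1,n}$, so $|\Xi_{1,n+1}-\Xi_{1,n}|\le\eps_{n+1}$. Moreover $|\Xi_{j+1,n}-\rho|\le\sum_{i>j}\eps_i=\eps_j/3$. Hence $\Xi_{1,n}$ converges uniformly to a continuous function $\Xi$ with $|\Xi-\rho|\le\eps/3$.

Outside $\Omega_j$ we have $\Xi_{j,n}=\rho_j$. The derivatives of $\Xi_{j,n}$ agree a.e.\ with those of $\rho_j$ on $\{\Xi_{j,n}=\rho_j\}$, and with those of $\Xi_{j+1,n}$ elsewhere. Therefore, a.e.,
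\[
|\mathcal T\Xi_{1,n}|\le aI_{\Omega_n},\qquad|\nabla\Xi_{1,n}|\le a+|\nabla\rho_1|+\sum_{j\ge2}I_{\Omega_{j-1}}|\nabla\rho_j| .
\]
By \eqref{rhoj} and \eqref{Om}, for $q<\infty$ the $j$-th term of the series has $L^q$-norm at most $C^j\exp\big((L/20)^j-c'(L/16)^{j-1}\big)$, with $c'>0$ depending on $q$. This is summable. By weak compactness, $\Xi\in\mathcal W^p$ for all $p$, its derivatives lie in every $L^q(dt\otimes\mu)$, and $\mathcal T\Xi=0$ a.e.

\vspace{4pt}\noindent\emph{Step 4: The solutions.} For $\theta>0$ put $Z=\theta(1-\eps-\Xi)B$. Since $\mathcal TB=h(0)B$, we have $\mathcal TZ=h(0)Z$ a.e. By the choice of $\eps$, $Z(T,\cdot)<0$ and $Z(0,\cdot)>0$.

With zero volatility and $U=u+\Psi$, the functional $\ell^u_t$ has density $h(0)U-\mathcal TU$ with respect to $\mu$. The inequality in \eqref{VI} says that this density is non-negative and vanishes a.e.\ on $\{u>0\}$. Take $U=\max\{V,Z\}$. Its density is zero a.e.\ on $\{Z>V\}$. On the complement $U=V$, and the density agrees a.e.\ with that of $V$. By Theorem \ref{exist}, $U-\Psi$ is therefore a continuous solution of \eqref{VI}. For large $\theta$ these solutions take distinct values at $(t,h)=(0,0)$.\qed

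\begin{thebibliography}{99}\small
\bibitem{AF} L.~Ambrosio, A.~Figalli, On flows associated to Sobolev vector fields in Wiener spaces: an approach \`a la DiPerna-Lions, \emph{J. Funct. Anal.} 256 (2009), 179--214.
\bibitem{BM} V.~Barbu, C.~Marinelli, Variational inequalities in Hilbert spaces with measures and optimal stopping problems, \emph{Appl. Math. Optim.} 57 (2008), 237--262.
\bibitem{BS} T.~Bj\"ork, L.~Svensson, On the existence of finite-dimensional realizations for nonlinear forward rate models, \emph{Math. Finance} 11 (2001), 205--243.
\bibitem{Bo} V.I.~Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{BF} G.~Bolli, G.~Ferrari, Continuous differentiability of the value function for infinite-dimensional finite-horizon optimal stopping and related variational inequalities, arXiv:2607.03318 (2026).
\bibitem{CD1} M.B.~Chiarolla, T.~De Angelis, Analytical pricing of American Put options on a Zero Coupon Bond in the Heath-Jarrow-Morton model, \emph{Stochastic Process. Appl.} 125 (2015), 678--707; arXiv:1212.0781.
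\bibitem{CD2} M.B.~Chiarolla, T.~De Angelis, Optimal stopping of a Hilbert space valued diffusion: an infinite dimensional variational inequality, \emph{Appl. Math. Optim.} 73 (2016), 271--312.
\bibitem{CM} P.L.~Chow, J.L.~Menaldi, Variational inequalities for the control of stochastic partial differential equations, in Lecture Notes in Math. 1390, Springer, 1989, 42--52.
\bibitem{Cr} A.B.~Cruzeiro, \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron-Martin non-lin\'eaires, \emph{J. Funct. Anal.} 54 (1983), 206--227.
\bibitem{DZ1} G.~Da Prato, J.~Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.
\bibitem{DZ2} G.~Da Prato, J.~Zabczyk, \emph{Second Order Partial Differential Equations in Hilbert Spaces}, Cambridge University Press, 2002.
\bibitem{FLT} S.~Fang, D.~Luo, A.~Thalmaier, Stochastic differential equations with coefficients in Sobolev spaces, \emph{J. Funct. Anal.} 259 (2010), 1129--1168.
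\bibitem{Fi} D.~Filipovi\'c, \emph{Consistency Problems for Heath-Jarrow-Morton Interest Rate Models}, Lecture Notes in Math. 1760, Springer, 2001.
\bibitem{FMT} M.~Fuhrman, F.~Masiero, G.~Tessitore, Reflected BSDEs, optimal control and stopping for infinite-dimensional systems, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1419--1445.
\bibitem{GS} D.~G\k{a}tarek, A.~\'Swi\k{e}ch, Optimal stopping in Hilbert spaces and pricing of American options, \emph{Math. Methods Oper. Res.} 50 (1999), 135--147.
\bibitem{HJM} D.~Heath, R.~Jarrow, A.~Morton, Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation, \emph{Econometrica} 60 (1992), 77--105.
\bibitem{KS} I.~Karatzas, S.E.~Shreve, \emph{Methods of Mathematical Finance}, Springer, 1998.
\bibitem{MS} S.~Modena, L.~Sz\'ekelyhidi Jr., Non-uniqueness for the transport equation with Sobolev vector fields, \emph{Ann. PDE} 4 (2018), article 18.
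\bibitem{Mu} M.~Musiela, Stochastic PDEs and term structure models, Journ\'ees Internationales de Finance, IGR-AFFI, La Baule, 1993.
\bibitem{Nu} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{Yu} V.I.~Yudovich, Non-stationary flow of an ideal incompressible liquid, \emph{USSR Comput. Math. Math. Phys.} 3 (1963), 1407--1456.
\bibitem{Za} J.~Zabczyk, Bellman's inclusions and excessive measures, \emph{Probab. Math. Statist.} 21 (2001), 101--122.
\end{thebibliography}

\end{document}
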